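\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\C}{\mathfrak{C}}
\newcommand{\Ch}{\widehat{\mathfrak{C}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Trimmed estimation for functional data with optimal breakdown point
in all norms of a smoothness scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gervini's trimmed mean and covariance attain the optimal breakdown point in
the Hilbert norm used to compute them. This article constructs trimmed
estimators that attain it simultaneously in every norm of a one-parameter
scale of Banach spaces with smoothing operators, such as the periodic Sobolev
or $C^{s}$ spaces, provided the clean curves have finite norm. The smoothness
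of those curves need not be known. In each norm the bias is bounded by the
directional dispersion of the clean curves in that same norm. For every
trimming proportion below one half, the bounds are minimax up to a factor
that depends only on the smoothing operators and is absolute for Hilbert
scales. The estimators trim different curves in different, data-driven
frequency bands. Trimming whole curves cannot achieve this: on the full
Sobolev scale, every weighted mean with Borel weights is broken down by one
outlier at some smooth sample. The bias bound also fails, for every
estimator, on a two-parameter Sobolev family.

\emph{Key Words:} Breakdown Point; Maximum Bias; Robust Statistics; Smoothing
Operators; Sobolev Spaces.
\end{abstract}

\section{Introduction}

A sample of curves is seldom examined in only one norm. A mean growth curve,
for example, is differentiated to obtain a velocity, and again to obtain an
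acceleration. Adding $N^{-1/2}\sin (Nz)$ to one observed curve $X(z)$, with
$N$ large, has almost no effect on its $L^{2}$ distances to the others, yet
it ruins the derivative of any average that includes it. One could measure
distances in a stronger norm. But that requires knowing how smooth the good
curves are, and it lets the variability of their derivatives govern the error
in the curve itself.

Gervini (2012) ranks the observations in a Hilbert space by their $\alpha$-radii,
the distances to their $\lceil \alpha n\rceil$th nearest neighbors,
and discards a proportion $\beta$ of them. His main result (Proposition 2)
is that, for $\alpha ,\beta \leq 1/2$ and $\lceil \alpha n\rceil \geq 3$,
the resulting mean and covariance have breakdown point
$\min (\lceil \alpha n\rceil ,\lfloor \beta n\rfloor +2)/n$. The largest
value, $\lceil n/2\rceil /n$, cannot be exceeded by a translation equivariant
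location estimator. However, the result concerns one norm, and it gives no
bound for the bias.

Later work has determined the bias for a single norm. Steinhardt et
al.~(2018) obtained dimension-free bounds in an arbitrary fixed norm by
selecting a well-behaved subsample. In Euclidean space, Lugosi and Mendelson
(2021) obtained optimal rates with a trimmed mean, and Zhu et al.~(2020)
analyzed polynomial-time methods with breakdown point $1/2$. Under bounded
$p$th directional moments, the optimal bias for a proportion $\varepsilon<1/2$
of outliers has order $\varepsilon ^{1-1/p}(1-2\varepsilon )^{-1/p}$; Chen et
al.~(2024) reach it in polynomial time for $p=2$, and for higher powers of
two when the moments are certifiable. For covariances and higher moments see
Abdalla and Zhivotovskiy (2022), Oliveira and Rico (2024) and Oliveira et
al.~(2026). In these results the norm is fixed before the estimator is
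computed. Affine equivariance would remove that choice, but it leaves only
the sample mean when the observations are affinely independent (Tyler 2010),
as curves usually are. The median of each Fourier coefficient does stay
bounded in all $L^{2}$-Sobolev norms, but its bias is not dimension-free
(Section 4).

This article gives one pair of estimators that has the optimal breakdown
point, and the optimal order of bias, in all norms of a scale at once. We
know of no earlier estimator with this property. The difficulty is that each
norm may point to a different set of outliers, and together these sets may
exhaust the sample. Any two majorities do overlap, however, and we show that
on a scale this pairwise overlap is enough.

The estimators are defined in Section 2, and their properties are stated in
Section 3. The examples in Section 4 show that neither weighted means nor
two-parameter families of norms admit such a result. Proofs are in the
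technical supplement at the end.

\section{Trimmed estimators based on frequency bands}

\subsection{Scales of norms}

Let $I\subseteq [0,\infty )$ be a closed set containing $0$. Let
$E_{s}\subseteq E_{0}$, $s\in I$, be nonzero real Banach spaces with norms
$\|\cdot \|_{s}$, and put $\|x\|_{s}=\infty$ if $x\notin E_{s}$. We call this
family a \emph{scale} if the following conditions hold.

\begin{enumerate}
\item[(S1)] For each $x\in E_{0}$, the function $s\mapsto \|x\|_{s}$ is
non-decreasing and lower semicontinuous.

\item[(S2)] There are linear maps $P_{t}:E_{0}\rightarrow E_{0}$, $t\geq 1$,
with $t\mapsto P_{t}x$ right-continuous in $E_{0}$, and constants
$M_{s}\geq 1$ such that, writing $Q_{t}x=x-P_{t}x$,
\begin{equation}
\|P_{t}x\|_{s}\leq M_{s}t^{s-u}\|x\|_{u}\ \ (u\leq s),\qquad
\|Q_{t}x\|_{s}\leq M_{s}t^{s-u}\|x\|_{u}\ \ (u\geq s).  \label{eq:BJ}
\end{equation}
\end{enumerate}

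These are Bernstein and Jackson inequalities, and $P_{t}$ should be thought
of as removing the frequencies above $t$. Such smoothing operators are
familiar from Nash--Moser theory (Hamilton 1982). A single Banach space is a
scale, with $I=\{0\}$ and $P_{t}x=x$, so Gervini's setting is included.

A \emph{Hilbert scale} is given by an orthonormal basis $\{e_{j}\}_{j\geq 1}$
of a Hilbert space $E_{0}$ and frequencies $1\leq \omega _{j}\uparrow \infty$,
with $I=[0,\infty )$ and
$\|x\|_{s}^{2}=\sum_{j}\omega _{j}^{2s}\langle x,e_{j}\rangle ^{2}$. The
projection $P_{t}$ on the span of $\{e_{j}:\omega _{j}\leq t\}$ satisfies
(S2) with $M_{s}=1$. This covers the Sobolev spaces of periodic curves,
vector-valued curves and surfaces.

For a non-Hilbert example take $2\pi$-periodic functions, $I=\{0,1,2,\ldots\}$
and $\|x\|_{s}=\max_{j\leq s}\|x^{(j)}\|_{L^{q}}$. Here $E_{s}=W^{s,q}$ if
$1\leq q<\infty$, and $E_{s}=C^{s}$ if $q=\infty$. Let $P_{t}$ be the de la
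Vall\'{e}e Poussin mean of order $\lfloor t\rfloor$. It has norm at most 3,
commutes with differentiation, fixes trigonometric polynomials of degree at
most $\lfloor t\rfloor$, and produces polynomials of degree less than $2t$.
The inequalities of Bernstein and Favard (DeVore and Lorentz 1993) then give
(\ref{eq:BJ}) with $M_{s}=7\cdot 2^{s}$.

\subsection{A measure of dispersion}

Let $X_{1},\ldots ,X_{n}\in E_{0}$. Fix a moment order $p\in [2,\infty ]$ and
a number $k$ of observations to be trimmed, with $1\leq k<n/2$. Put
\[
h=n-k,\qquad \eta =k/h\in (0,1),
\]
and let $\T$ be the family of subsets of $\{1,\ldots ,n\}$ of size $h$. For
$T\in \T$ let $\bar{X}_{T}$ be the mean of the observations in $T$. Its
residuals are $Y_{i}^{T}=X_{i}-\bar{X}_{T}$ for $i\in T$, and $Y_{i}^{T}=0$
otherwise. Its covariance is the bilinear form
$\C_{T}(f,g)=h^{-1}\sum_{i}f(Y_{i}^{T})g(Y_{i}^{T})$ on linear functionals.
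With $B_{s}$ the unit ball of the dual of $E_{s}$, we write
$\|\C\|_{s,u}=\sup \{|\C(f,g)|:f\in B_{s},\,g\in B_{u}\}$.

The \emph{dispersion} of $T$ in the norm $s$ is
\[
\sigma _{s}(T)=\sup_{f\in B_{s}}\Big\{ \frac{1}{h}\sum_{i\in T}
|f(Y_{i}^{T})|^{p}\Big\} ^{1/p},
\]
or $\infty$ if some residual is not in $E_{s}$. For $p=2$ and a Hilbert norm,
$\sigma _{s}^{2}(T)$ is the largest eigenvalue of the covariance in $E_{s}$,
which may be far smaller than the trace. For $p=\infty$ we have
$\sigma _{s}(T)=\max_{i}\|Y_{i}^{T}\|_{s}$. Let
$r_{s}=\min_{T\in \T}\sigma _{s}(T)$, and let $T(s)$ be a minimizer. Ties are
always resolved by a fixed ordering of $\T$.

\subsection{Trimmed estimators}

By (\ref{eq:BJ}), the subsample $T(s)$ has variability of order at most
$r_{s}t^{-s}$ above frequency $t$. At each frequency we use a subsample that
nearly minimizes this bound, and we change subsample only rarely.

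If $r_{0}=0$, put $T_{0}=T(0)$ and make no cuts. Otherwise let
$t_{\ast }=\liminf_{s\rightarrow \infty }r_{s}^{1/s}\in [1,\infty ]$, with
$t_{\ast }=\infty$ if $I$ is bounded. For $1\leq t<t_{\ast }$ define
\[
\varphi (t)=\min_{s\in I}r_{s}t^{-s},\qquad
R(s,t)=r_{s}t^{-s}/\varphi (t)\geq 1.
\]
Starting from $s_{0}=0$ and $t_{0}=1$, define the \emph{regular cuts}
$t_{1}<t_{2}<\cdots$ by
\begin{equation}
t_{j+1}=\min \{t\in (t_{j},t_{\ast }):R(s_{j},t)=4\},\qquad
s_{j+1}=\max \{s\in I:R(s,t_{j+1})\leq 2\},  \label{eq:cuts}
\end{equation}
and put $T_{j}=T(s_{j})$. The recursion stops at $j=N$ if the first set in
(\ref{eq:cuts}) is empty. If it stops and $t_{\ast }<\infty$, as can happen
for band-limited data, we add a \emph{closing cut} $t_{N+1}=t_{\ast }$. For
this cut $s_{N+1}=\infty$, and $T_{N+1}$ is a subset with
$\liminf_{s\rightarrow \infty }\sigma _{s}(T_{N+1})^{1/s}=t_{\ast }$.

For a statistic $c:\T\rightarrow E_{0}$ define, summing over all cuts,
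\begin{equation}
G(c)=c(T_{0})+\sum_{j\geq 1}Q_{t_{j}}\{c(T_{j})-c(T_{j-1})\}.  \label{eq:G}
\end{equation}
With $m\geq 1$ cuts this equals
$P_{t_{1}}c(T_{0})+(P_{t_{2}}-P_{t_{1}})c(T_{1})+\cdots +Q_{t_{m}}c(T_{m})$,
so each frequency band is computed from its own trimmed sample. The
estimators are
\[
\hat{\mu}=G(T\mapsto \bar{X}_{T}),\qquad
\hat{Y}_{i}=G(T\mapsto Y_{i}^{T}),\qquad
\Ch(f,g)=\frac{1}{h}\sum_{i=1}^{n}f(\hat{Y}_{i})g(\hat{Y}_{i}).
\]
The supplement verifies that the extrema are attained and that the series
converge. Note that $\Ch$ is positive semidefinite.

\section{Properties of the estimators}

\subsection{Finite-sample properties}

Replacing every $X_{i}$ by $aX_{i}+b$, with $a\neq 0$ and $b\in E_{0}$,
changes neither the cuts nor the subsets. Hence $\hat{\mu}$ becomes
$a\hat{\mu}+b$ and $\Ch$ becomes $a^{2}\Ch$. Equivariance under all rotations
of $E_{0}$ is lost, and Section 4 shows that this cannot be avoided.

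Our main result compares the estimators with the mean and covariance of any
$h$ of the observations. The other $k$ observations are arbitrary.

\begin{theorem}
\label{thm:main}For every scale, every sample in $E_{0}$, every $S\in \T$,
and all $s,u\in I$ for which $\sigma _{s}(S)$ and $\sigma _{u}(S)$ are finite,
\begin{align}
\|\hat{\mu}-\bar{X}_{S}\|_{s}&\leq 60\,M_{s}\,
\frac{\eta ^{1-1/p}}{(1-\eta )^{1/p}}\,\sigma _{s}(S),  \label{eq:mean} \\
\|\Ch-\C_{S}\|_{s,u}&\leq 61^{2}M_{s}M_{u}\,\eta ^{1-2/p}\,
\sigma _{s}(S)\,\sigma _{u}(S).  \label{eq:cov}
\end{align}
\end{theorem}

The numerical constants have not been optimized. They do not depend on the
sample size, the dimension or the number of norms. With $\varepsilon =k/n$,
the factor in (\ref{eq:mean}) has order
$\varepsilon ^{1-1/p}(1-2\varepsilon )^{-1/p}$.

For a sample in $E_{s}$, let $\varepsilon _{n,s}^{\ast }(\hat{\mu})$ be the
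smallest proportion of observations whose replacement by arbitrary elements
of $E_{0}$ makes $\|\hat{\mu}\|_{s}$ unbounded. This is the breakdown point
of Donoho and Huber (1983) in the norm $s$. Define
$\varepsilon _{n,s}^{\ast }(\Ch)$ in the same way, using $\|\Ch\|_{s,s}$.

\begin{proposition}
\label{prop:bdp}For every $s\in I$ such that the original sample lies in
$E_{s}$, both breakdown points are at least $(k+1)/n$. If $n\geq 3$ and
$k=\lceil n/2\rceil -1$, then
$\varepsilon _{n,s}^{\ast }(\hat{\mu})=\lceil n/2\rceil /n$ for all such $s$.
No translation equivariant estimator has a larger value.
\end{proposition}

Thus the best value in Gervini's proposition holds along the whole scale. For
periodic curves, for instance, the estimated mean has as many continuous
derivatives as the good curves, and each derivative stays uniformly bounded
under contamination. The next result shows that an estimator designed for
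just one norm can improve on Theorem \ref{thm:main} only in the constants.

\begin{proposition}
\label{prop:lower}Fix $s\in I$. Suppose some estimators satisfy
$\|\tilde{\mu}-\bar{X}_{S}\|_{s}\leq A\sigma _{s}(S)$ and
$\|\widetilde{\C}-\C_{S}\|_{s,s}\leq A^{\prime }\sigma _{s}^{2}(S)$ for all
samples in $E_{s}$ and all $S\in \T$. Then
$A\geq \eta ^{1-1/p}(1-\eta )^{-1/p}$ and
$A^{\prime }\geq \frac{2}{9}\eta ^{1-2/p}$.
\end{proposition}

Because (\ref{eq:cov}) allows $s\neq u$, principal components computed in
$E_{0}$ are also accurate in the stronger norms, when $p>2$ and $\eta$ is
small enough.

\begin{proposition}
\label{prop:pc}In a Hilbert scale, let $(\lambda ,\phi )$ and
$(\hat{\lambda},\hat{\phi})$ be the $j$th eigenpairs of $\C_{S}$ and $\Ch$ in
$E_{0}$, with unit eigenfunctions and $\langle \phi ,\hat{\phi}\rangle \geq 0$.
Suppose $\lambda >0$ is simple, at distance $\Delta$ from the other
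eigenvalues. Put $\delta =61^{2}\eta ^{1-2/p}$. If
$\delta \sigma _{0}^{2}(S)\leq \lambda /2$, then for every $s\geq 0$
\[
\|\hat{\phi}-\phi \|_{s}\leq
\frac{10\,\delta \,\sigma _{0}^{3}(S)\,\sigma _{s}(S)}{\lambda \Delta }.
\]
\end{proposition}

\subsection{Computation}

Minimizing over $\T$ is a combinatorial problem. For $p=\infty$ and $p=2$ it
can be avoided by running the construction on a small family of candidates,
one for each norm. In the second case the candidates are ``soft'' subsets:
weight vectors $w$ with $0\leq w_{i}\leq 1/h$ and $\sum_{i}w_{i}=1$. Their
mean is $\bar{X}_{w}=\sum_{i}w_{i}X_{i}$, their residuals are
$Y_{i}^{w}=(hw_{i})^{1/2}(X_{i}-\bar{X}_{w})$, and $\sigma _{s}^{2}(w)$ is the
largest eigenvalue of the weighted covariance in $E_{s}$.

\begin{proposition}
\label{prop:comp}Let $I$ be finite and let the sample lie in every $E_{s}$.
Let $D_{s}$ be its diameter in $E_{s}$, and $\rho _{s}$ the radius of the
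smallest ball of $E_{s}$ that is centered at an observation and contains at
least $h$ observations.

\begin{enumerate}
\item Let $p=\infty$. For each $s$ take as candidate $h$ observations in that
ball. Then (\ref{eq:mean}) and (\ref{eq:cov}) hold with every $M_{s}$
replaced by $4M_{s}$.

\item Let $p=2$ and let all the norms be Hilbert norms. There are soft
candidates for which (\ref{eq:mean}) and (\ref{eq:cov}) hold with every
$M_{s}$ replaced by $2M_{s}$. If $\rho _{s}>0$, the candidate for $s$ is
computable from the inner products in time polynomial in $n$ and
$\log (D_{s}/\rho _{s})$. If $\rho _{s}=0$, it consists of $h$ coincident
observations.
\end{enumerate}
\end{proposition}

The first version selects its candidates by Gervini's radii. In both versions
there are fewer than $|I|$ cuts, given explicitly by
$t_{j+1}=\min_{s>s_{j}}(4r_{s}/r_{s_{j}})^{1/(s-s_{j})}$. We make no
computational claim for $2<p<\infty$.

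\section{Examples}

\subsection{Weighted means}

Gervini's trimmed mean has the form $\tilde{\mu}=\sum_{i}w_{i}X_{i}$, with
data-dependent weights that add up to one. So do the spatial median and the
output of the filtering methods in Zhu et al.~(2020). No choice of weights
reproduces the results of Section 3, even if the weights may be negative and
may use all the norms.

\begin{proposition}
\label{prop:weights}Let $\tilde{\mu}$ be a weighted mean on a Hilbert scale,
and let $E_{\infty }=\bigcap_{s}E_{s}$ carry the topology generated by all
the norms.

\begin{enumerate}
\item If the weights are Borel functions on $E_{\infty }^{n}$, then
$\varepsilon _{n,s}^{\ast }(\tilde{\mu})=1/n$ for some sample in $E_{\infty }$
and some $s$.

\item Let $0\leq u_{1}<\cdots <u_{J}$ and $k\geq n/J$. There is no finite $A$
such that $\|\tilde{\mu}-\bar{X}_{S}\|_{u_{j}}\leq A\sigma _{u_{j}}(S)$ for
all samples in $E_{\infty }$, all $S\in \T$ and all $j$.
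\end{enumerate}
\end{proposition}

For the three norms that measure a curve and its first two derivatives, then,
weighted means already lose every such bias bound at one third of outliers.

Part 1 also applies to any Borel estimator that is equivariant under
translations and all unitary maps of $E_{0}$. Such an estimator is fixed by
the reflection in the affine hull of the sample, so it lies in that hull, and
its weights of least Euclidean norm are Borel.

\subsection{Surfaces with two smoothness parameters}

For surfaces one may assign a separate smoothness to each argument. Given an
orthonormal basis $\{e_{ab}\}_{a,b\geq 1}$, put
$\|x\|_{(s,u)}^{2}=\sum_{a,b}a^{2s}b^{2u}\langle x,e_{ab}\rangle ^{2}$.

\begin{proposition}
\label{prop:two}Let $p=2$, $n=\nu ^{d}$ and $k=n/\nu$, with integers
$\nu \geq 3$ and $d\geq 2$. If an estimator satisfies
$\|\tilde{\mu}-\bar{X}_{S}\|_{(s,u)}\leq A\sigma _{(s,u)}(S)$ for all
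samples, all $S\in \T$ and all $(s,u)\in [0,1]^{2}$, then
$A^{2}\geq (d-1)/(\nu -1)$.
\end{proposition}

So at the fixed contamination level $1/\nu$, no constant works for all $n$.
The sample used in the proof also explains why the bands must be data-driven.
Place its vectors $v_{1},\ldots ,v_{d}$ in $d$ different fixed bands. Consider
a method that treats these bands separately, and returns the common value in
a band whenever $h$ observations agree there, as the coefficientwise median
does. It returns zero, and its $E_{0}$-bias is
$\{(d-1)/(\nu -1)\}^{1/2}$ times the dispersion.

\appendix

\section{Technical supplement}

\subsection{The cuts}

For $a\in \mathbb{R}^{n}$ write $|a|_{q}=(h^{-1}\sum_{i}|a_{i}|^{q})^{1/q}$,
with $|a|_{\infty }=\max_{i}|a_{i}|$, and
$L_{T}(a)=h^{-1}\sum_{i}a_{i}Y_{i}^{T}$. Primes denote conjugate exponents.
By duality,
\begin{equation}
\sigma _{s}(T)=\sup \{\|L_{T}(a)\|_{s}:|a|_{p^{\prime }}\leq 1\},
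\label{eq:dual}
\end{equation}
also when the value is infinite. By (S1), $\sigma _{s}(T)$ is non-decreasing
and lower semicontinuous in $s$. So is $r_{s}$, since $\T$ is finite.

Suppose $r_{0}>0$. If $1\leq t^{\prime }<t_{\ast }$ and $I$ is unbounded,
then $r_{s}t^{-s}\rightarrow \infty$ as $s\rightarrow \infty$, uniformly for
$t\in [1,t^{\prime }]$. So in all cases the minimum defining $\varphi$ on
$[1,t^{\prime }]$ may be taken over a compact set of indices. It is therefore
attained, positive and continuous in $t$. The sets $\{s:R(s,t)\leq 2\}$ are
compact and nonempty. Also $R(0,1)=1$ if $t_{\ast }>1$. Hence (\ref{eq:cuts})
is well defined. The subset for the closing cut exists because $\T$ is finite.

If the recursion stops at $N$, then
\begin{equation}
r_{s_{N}}t^{-s_{N}}\leq 4r_{s}t^{-s}\quad \text{for all }s\in I
\text{ and all finite }t\in [t_{N},t_{\ast }].  \label{eq:stop}
\end{equation}
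For $t_{\ast }=1$ this follows from $r_{0}\leq r_{s}$. Otherwise
$R(s_{N},t)<4$ on $[t_{N},t_{\ast })$ by continuity, and we pass to the limit
at the right endpoint.

\begin{lemma}
\label{lem:sum}If $r_{0}>0$ and $r_{s}<\infty$, there is a largest index $J$
with $s_{J}\leq s$. Moreover $\sum_{j\geq 1}1/R(s,t_{j})\leq 4$, where the sum
is over the regular cuts.
\end{lemma}

\noindent \emph{Proof.} Let $t_{j+1}$ be a regular cut. For $v\in I$ with
$r_{v}<\infty$ put
\[
\gamma _{j}(v)=\frac{R(v,t_{j})}{R(v,t_{j+1})}
=\frac{\varphi (t_{j+1})}{\varphi (t_{j})}\Big( \frac{t_{j+1}}{t_{j}}\Big) ^{v}.
\]
This increases with $v$, and $\gamma _{j}(s_{j})\leq 2/4$. Choose $v$ with
$R(v,t_{j+1})=1$. Then $v\leq s_{j+1}$, and $\gamma _{j}(v)\geq 1$ forces
$v>s_{j}$. In particular the $s_{j}$ increase strictly. If $j\geq 1$, the
maximality of $s_{j}$ gives $\gamma _{j}(v)=R(v,t_{j})>2$. Thus, for $j\geq 1$,
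\[
R(s,t_{j})\geq 2R(s,t_{j+1})\ \text{ if }s\geq s_{j+1},\qquad
R(s,t_{j+1})\geq 2R(s,t_{j})\ \text{ if }s\leq s_{j}.
\]
Since $R\geq 1$ and $R(s,t_{1})<\infty$, the first inequality cannot hold for
all $j\geq 1$. So $J$ exists. The sums over $j\leq J$ and over $j\geq J+1$
are each at most $1+\frac{1}{2}+\frac{1}{4}+\cdots =2$. \done

\subsection{From pairs of subsamples to all subsamples}

The next lemma is the main step. It is a statement of Helly type: if certain
convex sets meet in pairs, then fixed dilations of them have a common point.
Discretizing an envelope such as $\varphi$ so that the resulting sums become
geometric is a classical device of interpolation theory, used for instance
for $K$-divisibility (Brudnyi and Krugljak 1991).

\begin{lemma}
\label{lem:glue}Let $c:\T\rightarrow E_{0}$ and $K>0$. Suppose that for all
$T,T^{\prime }\in \T$ there is $y\in E_{0}$ with
\begin{equation}
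\|c(T)-y\|_{v}\leq K\sigma _{v}(T)\quad \text{and}\quad
\|c(T^{\prime })-y\|_{v}\leq K\sigma _{v}(T^{\prime })\quad
\text{for all }v\in I.  \label{eq:pair}
\end{equation}
Then (\ref{eq:G}) converges in $E_{0}$, and for all $S\in \T$ and $s\in I$,
\begin{equation}
\|G(c)-c(S)\|_{s}\leq KM_{s}\{28r_{s}+2\sigma _{s}(S)\}
\leq 30KM_{s}\sigma _{s}(S).  \label{eq:glue}
\end{equation}
\end{lemma}

\noindent \emph{Proof.} We may take $K=1$. If $r_{0}=0$, the point $y$ for
the pair $(T_{0},S)$ equals $c(T_{0})=G(c)$, and we are done. So let
$r_{0}>0$. Fix $s$ and $S$ with $r_{s}$ and $\sigma _{s}(S)$ finite, and take
$J$ from Lemma \ref{lem:sum}. Write $c_{j}=c(T_{j})$, $P_{j}=P_{t_{j}}$ and
$Q_{j}=Q_{t_{j}}$.

Suppose first that there is a cut with index $J+1$. Then
\begin{align}
G(c)-c(S)={}&-\sum_{j=1}^{J}P_{j}(c_{j}-c_{j-1})+P_{J+1}\{c_{J}-c(S)\}  \notag \\
&+Q_{J+1}\{c_{J+1}-c(S)\}+\sum_{j>J+1}Q_{j}(c_{j}-c_{j-1}).  \label{eq:tel}
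\end{align}
Split each difference $c(T)-c(T^{\prime })$ by (\ref{eq:pair}) into a piece
$c(T)-y$ belonging to $T$ and a piece $y-c(T^{\prime })$ belonging to
$T^{\prime }$. We bound the contributions of the pieces in the norm $s$.

The two pieces belonging to $S$ contribute at most $2M_{s}\sigma _{s}(S)$, by
(\ref{eq:BJ}) with $u=s$.

Apart from these, cut $j$ acts on one piece of $T_{j-1}$ and one piece of
$T_{j}$. For finite $s_{l}$, a piece of $T_{l}$ has norm at most $r_{s_{l}}$
in $E_{s_{l}}$. In (\ref{eq:tel}) the operators $P_{j}$ act only on pieces
with $s_{l}\leq s$, and the operators $Q_{j}$ only on pieces with $s_{l}>s$.
So (\ref{eq:BJ}) applies with $u=s_{l}$. By (\ref{eq:cuts}), a regular cut
contributes at most
\[
M_{s}t_{j}^{s}\big( r_{s_{j-1}}t_{j}^{-s_{j-1}}+r_{s_{j}}t_{j}^{-s_{j}}\big)
\leq 6M_{s}t_{j}^{s}\varphi (t_{j})=\frac{6M_{s}r_{s}}{R(s,t_{j})}.
\]
By Lemma \ref{lem:sum}, these bounds add up to at most $24M_{s}r_{s}$.

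At a closing cut, the piece of $T_{N}$ contributes at most $4M_{s}r_{s}$, by
(\ref{eq:BJ}) and (\ref{eq:stop}). The piece $x$ of $T_{N+1}$ appears as
$Q_{t_{\ast }}x$, because $J\leq N$. For $t>t_{\ast }$ we have
$\|Q_{t}x\|_{0}\leq M_{0}\inf_{v}t^{-v}\sigma _{v}(T_{N+1})=0$.
Right-continuity gives $Q_{t_{\ast }}x=0$.

These estimates show that the series in (\ref{eq:tel}) converges absolutely
in $E_{s}$, hence also in $E_{0}$, and they give (\ref{eq:glue}). The choice
$s=0$ is always available, so (\ref{eq:G}) converges.

Finally, suppose there is no cut with index $J+1$. Then $J=N$ and
$t_{\ast }=\infty$. Letting $t\rightarrow \infty$ in (\ref{eq:stop}) gives
$s\leq s_{N}$, so $s=s_{N}$. Now
$G(c)-c(S)=c_{N}-c(S)-\sum_{j=1}^{N}P_{j}(c_{j}-c_{j-1})$. The first
difference has norm at most $r_{s}+\sigma _{s}(S)$ by (\ref{eq:pair}), and the
sum has norm at most $24M_{s}r_{s}$ as before. \done

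\subsection{Proof of Theorem \ref{thm:main}}

We verify (\ref{eq:pair}) by comparing two subsamples through their
intersection, as is done for one norm by Steinhardt et al.~(2018) and Chen et
al.~(2024). The case $T=T^{\prime }$ is trivial. Otherwise let
$U=T\cap T^{\prime }$, $\theta =|T\setminus U|/h\in (0,\eta ]$ and
$m=\min (\theta ,1-\theta )$. These quantities are symmetric in $T$ and
$T^{\prime }$.

The residuals of $T$ add up to zero, so
$(1-\theta )(\bar{X}_{U}-\bar{X}_{T})=L_{T}(1_{U})=-L_{T}(1_{T\setminus U})$.
By (\ref{eq:dual}) and $m\leq 2\theta (1-\theta )$, for every $v\in I$,
\begin{equation}
\|\bar{X}_{U}-\bar{X}_{T}\|_{v}\leq \frac{m^{1-1/p}}{1-\theta }\,\sigma _{v}(T)
\leq \frac{2\eta ^{1-1/p}}{(1-\eta )^{1/p}}\,\sigma _{v}(T).  \label{eq:over}
\end{equation}
Lemma \ref{lem:glue} with $y=\bar{X}_{U}$ proves (\ref{eq:mean}).

Next fix $a\neq 0$ in $\mathbb{R}^{n}$ and $q\in \{2,p\}$, and put
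$\kappa =1-1/p-1/q\geq 0$. With
$y=h^{-1}\sum_{i\in U}a_{i}(X_{i}-\bar{X}_{U})$ we have
\[
L_{T}(a)-y=L_{T}(a1_{T\setminus U})
+\Big( h^{-1}\sum_{i\in U}a_{i}\Big) (\bar{X}_{U}-\bar{X}_{T}).
\]
H\"{o}lder's inequality gives
$|a1_{T\setminus U}|_{p^{\prime }}\leq \theta ^{\kappa }|a|_{q}$ and
$|h^{-1}\sum_{i\in U}a_{i}|\leq (1-\theta )^{1-1/q}|a|_{q}$. Moreover
$m^{1-1/p}(1-\theta )^{-1/q}\leq m^{\kappa }\leq \eta ^{\kappa }$. So
(\ref{eq:dual}) and the first inequality in (\ref{eq:over}) yield
$\|L_{T}(a)-y\|_{v}\leq 2\eta ^{\kappa }|a|_{q}\sigma _{v}(T)$.

Lemma \ref{lem:glue} therefore applies to $c(T)=L_{T}(a)$. Taking for $a$ the
coordinate vectors shows that each $\hat{Y}_{i}$ is well defined, and that
$Z_{i}=\hat{Y}_{i}-Y_{i}^{S}$ lies in $E_{s}\cap E_{u}$. Since $G$ is linear,
\[
\Big\| h^{-1}\sum_{i}a_{i}Z_{i}\Big\| _{s}
\leq 60M_{s}\eta ^{\kappa }\sigma _{s}(S)|a|_{q}\quad \text{for all }a.
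\]
For $f\in B_{s}$ write $f(Z)=(f(Z_{i}))_{i\leq n}$. Duality, with $q=p$ and
with $q=2$, gives
\[
|f(Z)|_{p^{\prime }}\leq 60M_{s}\eta ^{1-2/p}\sigma _{s}(S),\qquad
|f(Z)|_{2}\leq 60M_{s}\eta ^{1/2-1/p}\sigma _{s}(S).
\]
Also $|f(Y^{S})|_{p}\leq \sigma _{s}(S)$, and the analogous bounds hold for
$g\in B_{u}$. Substituting $\hat{Y}_{i}=Y_{i}^{S}+Z_{i}$ in $\Ch$, we get
\[
|(\Ch-\C_{S})(f,g)|\leq |f(Z)|_{p^{\prime }}|g(Y^{S})|_{p}
+|f(Y^{S})|_{p}|g(Z)|_{p^{\prime }}+|f(Z)|_{2}|g(Z)|_{2}.
\]
This proves (\ref{eq:cov}), because $60+60+60^{2}<61^{2}$. \done

\subsection{Proofs of Propositions \ref{prop:bdp}--\ref{prop:comp}}

\emph{Proof of Proposition \ref{prop:bdp}.} After at most $k$ replacements,
some $S\in \T$ is untouched. Theorem \ref{thm:main} bounds
$\|\hat{\mu}\|_{s}$ and $\|\Ch\|_{s,s}$ in terms of the original observations
in $S$, and there are finitely many $S$.

The upper bound is the usual one (Lopuha\"{a} and Rousseeuw 1991). Adding
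$x\in E_{s}$ to $\lceil n/2\rceil$ observations, or subtracting it from the
others, produces two samples whose estimates differ by $x$. Let
$\|x\|_{s}\rightarrow \infty$. \done

\medskip \noindent \emph{Proof of Proposition \ref{prop:lower}.} We use the
standard one-dimensional examples. Let $\|x\|_{s}=1$. A subsample with a
proportion $\theta$ of its points at $x$ and the rest at $0$ has mean
$\theta x$, covariance of norm $\theta (1-\theta )$, and dispersion at most
$\{\theta (1-\theta )\}^{1/p}$.

Put $k$ observations at $x$, $k$ at $-x$ and the rest at $0$. Two subsamples
of the above kind have means $\pm \eta x$, and one of these means is at
distance at least $\eta$ from $\tilde{\mu}$. This gives the bound on $A$.

Now put $h$ observations at $0$ and $k$ at $x$. The constant subsample forces
$\widetilde{\C}=0$. The subsample with
$\theta =\min (k,\lfloor h/2\rfloor )/h$ then gives
$A^{\prime }\geq \{\theta (1-\theta )\}^{1-2/p}$. Either
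$\theta =\eta \leq 1/2$ or $\theta \in [1/3,1/2]$, so
$\theta (1-\theta )\geq 2\eta /9$. \done

\medskip \noindent \emph{Proof of Proposition \ref{prop:pc}.} Write
$\sigma _{s}=\sigma _{s}(S)$, which we may assume finite. Let $C$ and
$\hat{C}$ be the finite-rank operators on $E_{0}$ associated with the two
covariances. For $x\in E_{0}$, Cauchy--Schwarz and (\ref{eq:cov}) give
\[
\|Cx\|_{s}\leq \sigma _{0}\sigma _{s}\|x\|_{0},\qquad
\|(\hat{C}-C)x\|_{s}\leq \delta \sigma _{0}\sigma _{s}\|x\|_{0}.
\]
In particular $\|\phi \|_{s}\leq \sigma _{0}\sigma _{s}/\lambda$. Weyl's
inequality gives $|\hat{\lambda}-\lambda |\leq \delta \sigma _{0}^{2}\leq \lambda /2$.
The Davis--Kahan inequality, in the form
$\|\hat{\phi}-\phi \|_{0}\leq 2^{3/2}\|\hat{C}-C\|_{\mathrm{op}}/\Delta$ (Yu
et al.~2015), gives
$\|\hat{\phi}-\phi \|_{0}\leq 2^{3/2}\delta \sigma _{0}^{2}/\Delta$. Now
\[
\hat{\lambda}(\hat{\phi}-\phi )=(\hat{C}-C)\hat{\phi}+C(\hat{\phi}-\phi )
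+(\lambda -\hat{\lambda})\phi .
\]
Since $\Delta \leq \lambda \leq \sigma _{0}^{2}$, the right side has norm at
most $5\delta \sigma _{0}^{3}\sigma _{s}/\Delta$ in $E_{s}$. Divide by
$\hat{\lambda}\geq \lambda /2$. \done

\medskip \noindent \emph{Proof of Proposition \ref{prop:comp}.} Now $r_{s}$
is the minimum over the candidates. The proof of the first inequality in
(\ref{eq:glue}) does not require $S$ to be a candidate. It only uses
(\ref{eq:pair}) for pairs taken from the candidates and $S$. So it suffices
to check (\ref{eq:pair}), and to show that $r_{s}\leq 4\sigma _{s}(S)$ in
part 1 and $r_{s}\leq 2\sigma _{s}(S)$ in part 2, for all $S\in \T$.

In part 1, (\ref{eq:pair}) has already been checked. The diameter of $S$ is
at most $2\sigma _{s}(S)$, so $\rho _{s}\leq 2\sigma _{s}(S)$. The candidate
has dispersion at most $2\rho _{s}$.

In part 2, two soft subsets satisfy
$1-\theta :=\sum_{i}\min (w_{i},w_{i}^{\prime })\geq 2-n/h=1-\eta$. Replace
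$\bar{X}_{U}$ by the mean with weights $\min (w_{i},w_{i}^{\prime })/(1-\theta )$.
Cauchy--Schwarz, applied to $\min (w,w^{\prime })$ and to
$w-\min (w,w^{\prime })$, gives (\ref{eq:over}). For the residuals we have
$\kappa =0$, and $y=0$ satisfies (\ref{eq:pair}).

It remains to construct the candidate for a fixed $s$ with $\rho _{s}>0$. All
norms and inner products below are those of $E_{s}$. We first compute a trial
center for each observation. This idea comes from list-decodable estimation
(Charikar et al.~2017), as does the use of the rows of a relaxed moment
matrix (Karmalkar et al.~2019).

Let $\mathcal{V}$ be the compact convex set of positive semidefinite
$n\times n$ matrices $V$ with non-negative entries adding up to one and with
$V_{ii}\leq \pi _{i}/h$, where $\pi _{i}=\sum_{j}V_{ij}$. For
$z_{1},\ldots ,z_{n}$ in the convex hull of the sample, put
\begin{align*}
W(V)&=\sum_{i}\pi _{i}X_{i}\otimes X_{i}-\sum_{i,j}V_{ij}X_{i}\otimes X_{j}, \\
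\Psi (z,V)&=\sum_{i}\pi _{i}\|z_{i}\|^{2}
-2\sum_{i,j}V_{ij}\langle z_{i},X_{j}\rangle
+\sum_{i,j}V_{ij}\langle X_{i},X_{j}\rangle -2\|W(V)\|_{\mathrm{op}}.
\end{align*}
The function $\Psi$ is continuous, convex in $z$ and concave in $V$.

Fix $V$ and discard the indices with $\pi _{i}=0$. The matrix
$H_{ij}=V_{ij}/(\pi _{i}\pi _{j})^{1/2}$ is positive semidefinite and similar
to a stochastic matrix. So its eigenvalues lie in $[0,1]$, and
$\operatorname{tr}H\leq n/h<2$. Let $\Gamma$ be the Gram matrix of the vectors
$\pi _{i}^{1/2}X_{i}$, and let
$F=(\mathrm{Id}-H)^{1/2}\Gamma (\mathrm{Id}-H)^{1/2}$. Then $F$ and $W(V)$
have the same nonzero eigenvalues. For $z_{i}=\sum_{j}V_{ij}X_{j}/\pi _{i}$,
the three sums in $\Psi$ add up to
\[
\operatorname{tr}\{(H-H^{2})\Gamma \}=\operatorname{tr}(HF)
\leq 2\|W(V)\|_{\mathrm{op}}.
\]
Thus $\min_{z}\Psi (z,V)\leq 0$ for every $V$. By the minimax theorem (Sion
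1958), $\min_{z}\max_{V}\Psi \leq 0$.

Let $\xi =\rho _{s}^{2}/(8h)$, and find $z$ with $\max_{V}\Psi (z,V)\leq \xi$.
Taking $V=1_{S}1_{S}^{\top }/h^{2}$ shows that
\[
h^{-1}\sum_{i\in S}\|z_{i}-\bar{X}_{S}\|^{2}\leq 2\sigma _{s}^{2}(S)+\xi
\quad \text{for every }S\in \T.
\]
For each $i$, minimize
$\|\sum_{j}w_{j}(X_{j}-z_{i})\otimes (X_{j}-z_{i})\|_{\mathrm{op}}$ over soft
subsets $w$, to accuracy $\xi$, and keep the best of the $n$ solutions. The
objective is at least $\sigma _{s}^{2}(w)$. At $w=1_{S}/h$ it is at most
$\sigma _{s}^{2}(S)+\|z_{i}-\bar{X}_{S}\|^{2}$. Hence the solution kept
satisfies $\sigma _{s}^{2}(w)\leq 3\sigma _{s}^{2}(S)+2\xi$. Finally,
$\sigma _{s}^{2}(S)\geq h^{-1}\max_{i}\|Y_{i}^{S}\|^{2}\geq \rho _{s}^{2}/(4h)=2\xi$,
so $\sigma _{s}(w)\leq 2\sigma _{s}(S)$.

All these optimizations, including the inner maximization, are convex
programs in $O(n^{2})$ variables. Their feasible sets are explicit polytopes
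or $\mathcal{V}$. In $\mathcal{V}$, the matrix
$(1-\tau )11^{\top }/n^{2}+\tau \,\mathrm{Id}/n$ with $\tau =1/(2n^{2})$
satisfies all inequality constraints with inverse-polynomial margin. After
centering the data at $X_{1}$, the ellipsoid method (Gr\"{o}tschel et
al.~1988) solves the programs in time polynomial in $n$ and
$\log (D_{s}^{2}/\xi )$. \done

\subsection{Proofs of Propositions \ref{prop:weights} and \ref{prop:two}}

\emph{Proof of Proposition \ref{prop:weights}, part 1.} The space
$E_{\infty }$ is a separable infinite-dimensional Fr\'{e}chet space, so its
compact sets are nowhere dense. Since $\omega _{j}\rightarrow \infty$, a set
that is bounded in every norm is relatively compact.

The Borel sets $\{w_{i}\neq 0\}$ cover $E_{\infty }^{n}$. By Baire's theorem
one of them, say $\{w_{n}\neq 0\}$, is not meager. The Kuratowski--Ulam
theorem (Kechris 1995, Theorem 8.41) implies that a non-meager Borel subset
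of a product of Polish spaces has a non-meager section. So for some
$X_{1},\ldots ,X_{n-1}$ the set
$\Omega =\{x:w_{n}(X_{1},\ldots ,X_{n-1},x)\neq 0\}$ is not meager.

Suppose the values $\tilde{\mu}(X_{1},\ldots ,X_{n-1},x)$, $x\in E_{\infty }$,
were bounded in every norm. They would then lie in a compact set
$\mathcal{K}$. Each $x\in \Omega$ is a linear combination of
$X_{1},\ldots ,X_{n-1}$ and one element of $\mathcal{K}$. These combinations
form a countable union of compact sets, which is meager. This contradiction
shows that changing the last observation makes $\tilde{\mu}$ unbounded in
some norm. \done

\medskip \noindent \emph{Proof of part 2.} Choose $J$ basis vectors whose
successive frequency ratios $\Lambda _{1},\ldots ,\Lambda _{J-1}$ will all
tend to infinity. Rescale them to vectors $x_{1},\ldots ,x_{J}$ satisfying
\[
\|x_{l+1}\|_{s}/\|x_{l}\|_{s}=\Lambda _{l}^{\,s-(u_{l}+u_{l+1})/2}
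\quad \text{for all }s.
\]
Then $\max_{l\neq j}\|x_{l}\|_{u_{j}}/\|x_{j}\|_{u_{j}}\rightarrow 0$ for each
$j$. Form a sample from these vectors, using each at most $k$ times, and let
$W_{j}$ be the total weight given to the copies of $x_{j}$. Some $S\in \T$
contains no copy of $x_{j}$. By orthogonality, the assumed bound gives
\[
|W_{j}|\,\|x_{j}\|_{u_{j}}\leq \|\tilde{\mu}-\bar{X}_{S}\|_{u_{j}}
\leq 2A\max_{l\neq j}\|x_{l}\|_{u_{j}}.
\]
So every $W_{j}$ tends to zero, which contradicts $\sum_{j}W_{j}=1$. \done

\medskip \noindent \emph{Proof of Proposition \ref{prop:two}.} Choose
distinct angles $\theta _{1},\ldots ,\theta _{d}\in (0,\pi /2)$. Let
$v_{j}=e_{ab}$ with $a=\lceil \Lambda ^{\cos \theta _{j}}\rceil$ and
$b=\lceil \Lambda ^{\sin \theta _{j}}\rceil$, where
$\Lambda \rightarrow \infty$. In the norm with index
$(\cos \theta _{j},\sin \theta _{j})$, the vector $v_{l}$ has length of order
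$\Lambda ^{\cos (\theta _{j}-\theta _{l})}$. For $l\neq j$ this is negligible
compared with the length of $v_{j}$.

Index the sample by $z\in \{1,\ldots ,\nu \}^{d}$, and put
$X_{z}=\sum_{j:z_{j}=1}v_{j}$. The subset $S_{j}=\{z:z_{j}\neq 1\}$ has size
$h$. On it the coefficient of $v_{j}$ vanishes, and the other coefficients
are independent Bernoulli variables with mean $1/\nu$. The assumed bound for
$S_{j}$, in the norm $(\cos \theta _{j},\sin \theta _{j})$, therefore forces
$\langle \tilde{\mu},v_{j}\rangle \rightarrow 0$. This holds for every $j$, so
\[
\liminf_{\Lambda \rightarrow \infty }\|\tilde{\mu}-\bar{X}_{S_{1}}\|_{(0,0)}^{2}
\geq (d-1)/\nu ^{2}.
\]
Since $\sigma _{(0,0)}^{2}(S_{1})=(\nu -1)/\nu ^{2}$, the result follows. \done

\section*{References}

\begin{description}
\item Abdalla, P., and Zhivotovskiy, N. (2022), ``Covariance Estimation:
Optimal Dimension-Free Guarantees for Adversarial Corruption and Heavy
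Tails,'' arXiv:2205.08494.

\item Brudnyi, Yu.A., and Krugljak, N.Ya. (1991), \emph{Interpolation
Functors and Interpolation Spaces}, Amsterdam: North-Holland.

\item Charikar, M., Steinhardt, J., and Valiant, G. (2017), ``Learning from
Untrusted Data,'' in \emph{Proceedings of STOC 2017}; arXiv:1611.02315.

\item Chen, H., Sridharan, D.N., and Steurer, D. (2024), ``Outlier-Robust
Mean Estimation near the Breakdown Point via Sum-of-Squares,''
arXiv:2411.14305.

\item DeVore, R.A., and Lorentz, G.G. (1993), \emph{Constructive
Approximation}, Berlin: Springer.

\item Donoho, D.L., and Huber, P.J. (1983), ``The Notion of Breakdown
Point,'' in \emph{A Festschrift for Erich L. Lehmann}, Belmont, CA: Wadsworth.

\item Gervini, D. (2012), ``Outlier Detection and Trimmed Estimation for
General Functional Data,'' \emph{Statistica Sinica}, 22, 1639--1660;
arXiv:1001.1014.

\item Gr\"{o}tschel, M., Lov\'{a}sz, L., and Schrijver, A. (1988),
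\emph{Geometric Algorithms and Combinatorial Optimization}, Berlin: Springer.

\item Hamilton, R.S. (1982), ``The Inverse Function Theorem of Nash and
Moser,'' \emph{Bulletin of the American Mathematical Society}, 7, 65--222.

\item Karmalkar, S., Klivans, A., and Kothari, P.K. (2019), ``List-Decodable
Linear Regression,'' in \emph{Advances in Neural Information Processing
Systems 32}.

\item Kechris, A.S. (1995), \emph{Classical Descriptive Set Theory}, New
York: Springer.

\item Lopuha\"{a}, H.P., and Rousseeuw, P.J. (1991), ``Breakdown Points of
Affine Equivariant Estimators of Multivariate Location and Covariance
Matrices,'' \emph{The Annals of Statistics}, 19, 229--248.

\item Lugosi, G., and Mendelson, S. (2021), ``Robust Multivariate Mean
Estimation: The Optimality of Trimmed Mean,'' \emph{The Annals of
Statistics}, 49, 393--410.

\item Oliveira, R.I., and Rico, Z.F. (2024), ``Improved Covariance
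Estimation: Optimal Robustness and Sub-Gaussian Guarantees under Heavy
Tails,'' \emph{The Annals of Statistics}, 52.

\item Oliveira, R.I., Rico, Z.F., and Thompson, P. (2026), ``Robust
Dimension-Free Estimation of Simple Random Tensors: Optimal Guarantees under
Heavy Tails and Adversarial Contamination,'' arXiv:2609.00675.

\item Sion, M. (1958), ``On General Minimax Theorems,'' \emph{Pacific Journal
of Mathematics}, 8, 171--176.

\item Steinhardt, J., Charikar, M., and Valiant, G. (2018), ``Resilience: A
Criterion for Learning in the Presence of Arbitrary Outliers,'' in
\emph{Proceedings of ITCS 2018}.

\item Tyler, D.E. (2010), ``A Note on Multivariate Location and Scatter
Statistics for Sparse Data Sets,'' \emph{Statistics and Probability Letters},
80, 1409--1413.

\item Yu, Y., Wang, T., and Samworth, R.J. (2015), ``A Useful Variant of the
Davis--Kahan Theorem for Statisticians,'' \emph{Biometrika}, 102, 315--323.

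\item Zhu, B., Jiao, J., and Steinhardt, J. (2020), ``Robust Estimation via
Generalized Quasi-Gradients,'' arXiv:2005.14073.
\end{description}

\end{document}
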